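# Optimal Width of Lattice-Invariant Shallow Networks: A Geometry of Numbers Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic data usually enter a learning model through a layer of Fourier features. On an $n$-dimensional torus, $n$ frequencies make such a layer injective, but it may still distort periodic distances badly. We determine the width needed to preserve them. For every $K$ above an absolute constant, the least width of a lattice-invariant one-hidden-layer network with distortion at most $K\sqrt n$ is, for the worst lattice,
$$\Theta\Big(n+\frac{n\log n}{\log K}\Big).$$
Some lattices force distortion $\Omega(\sqrt n)$ at any width, so this describes the entire tradeoff. In particular, distortion $O(\sqrt n)$ takes width $\Theta(n\log n)$, and distortion $n^{1/2+\epsilon}$ takes width $\Theta(n/\epsilon)$ for $0<\epsilon\le1$ and large $n$. The upper bound uses only sines and cosines. The lower bound holds for arbitrary weights and arbitrary activation functions.

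## 1 Introduction

Many inputs to learning systems are defined only up to a symmetry. Positions under periodic boundary conditions are a basic example: two vectors describe the same point when they differ by an element of a lattice $L$. The standard encoding takes sines and cosines of lattice-periodic linear forms, as in generative models for crystals [JHL+23]. It is a periodic version of the Fourier features used in kernel methods and coordinate networks [RR07, TSM+20].

Invariance and injectivity do not make a representation faithful. Nearest-neighbor search and clustering also need distances between features to be comparable to distances between orbits. Bilipschitz invariant theory measures this by the *distortion* of the feature map [CIM24, BDM+25]. For lattices, the best known distortion bounds come from infinite-dimensional kernels, whereas a network has finitely many neurons. This raises the question:

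> *How wide must a lattice-invariant layer be to preserve periodic distances up to a given distortion?*

Earlier results concern the two extremes. With $n$ frequencies, Khot and Naor obtain distortion $O(n^{3n/2})$ [KN06], and Seysen's bases [Sey93] reduce this to $n^{O(\log n)}$. With unlimited width, distortion $O(\sqrt{n\log n})$ is attainable [ART20], and $\Omega(\sqrt n)$ is necessary for some lattices [KN06]. We know of no earlier construction with near-linear width and polynomial distortion, and of no width lower bound beyond the dimension count.

We answer the question up to constant factors in the width, using the geometry of numbers in both directions.

**Contributions.**

- **Narrow Fourier layers.** For every lattice and every $K\ge K_0$, a layer with $O(n+n\log n/\log K)$ frequencies has distortion at most $K\sqrt n$ (Theorem 6.1). The main step bounds the number of points that a periodic Gaussian confuses with the origin.
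- **A matching lower bound.** For some lattices, every one-hidden-layer network with that distortion needs this width, whatever its activations (Theorem 6.2). We show that a narrow network forces the lattice to have a dense sublattice of half its rank.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects definitions and cited tools. Section 4 constructs the Fourier layer. Section 5 analyzes narrow networks. Section 6 proves the main results, and Section 7 concludes.

## 2 Related Work

**Bilipschitz Invariants.** For many group actions, a number of invariant features linear in the dimension separates orbits [DG25]. Quantitative stability has been studied for max filter banks [MQ22, Tso26] and general orbit spaces [CIM24, BDM+25], and it enters approximation rates for invariant models [SHL+26]. Our lower bound shows that, for shallow lattice-invariant networks, optimal stability costs asymptotically more width than separation.

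**Embeddings of Flat Tori.** Khot and Naor [KN06] asked how well flat tori embed in Hilbert space. Haviv and Regev [HR13] obtained distortion $O(n\sqrt{\log n})$ from periodic Gaussians at several scales along a filtration. Agarwal, Regev and Tang [ART20] improved this to $O(\sqrt{n\log n})$. We borrow this multiscale design. The case $K=K_0$ of Theorem 6.1 also removes the factor $\sqrt{\log n}$, although our subject is the width. Heimendahl et al. [HLVZ22] express least distortion as a semidefinite program over Fourier weights, without a polynomial bound on the number of frequencies.

**Random Frequencies.** Aharonov and Regev [AR05] approximate a periodic Gaussian by sampling polynomially many dual lattice vectors. We sample from the same distributions. To use fewer samples, we group inputs by arithmetic structure and match each group's net to its small-ball probability. This principle comes from work of Rudelson and Vershynin on random matrices [RV08].

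**Stable Lattices.** We rely on the theory behind the reverse Minkowski theorem of Regev and Stephens-Davidowitz [RS24] and on the slicing theorem of Klartag and Lehec [KL25]. See [LRR26] for another recent approach. Lemma 3.7 is the argument of [RS24] with Pisier's covering estimate as input. Lemma 3.8 is essentially due to Thunder [Thu98] and Shapira and Weiss [SW14].

## 3 Preliminary

Section 3.1 defines the model, and Sections 3.2–3.4 give the tools. Throughout, $n\ge2$, and $C$, $c$ and all implied constants are absolute. We write $|\cdot|$ for the Euclidean norm, $\chi(\theta)=e^{2\pi i\theta}$, and $\|\theta\|=\operatorname{dist}(\theta,\mathbb Z)$ for real $\theta$. For a linear map, $\|\cdot\|$ is the operator norm.

### 3.1 Lattices and Invariant Networks

For a lattice $M$, the determinant $\det M$, the covering radius $\mu(M)$ and the dual $M^*$ are taken inside $\operatorname{span}M$, with $\det\{0\}=1$. The least length of a nonzero vector is $\lambda_1(M)$. A sublattice $M'$ is *primitive* if $M'=M\cap\operatorname{span}M'$. In that case $M/M'$ is the projection of $M$ orthogonal to $M'$, and $\det M=\det M'\cdot\det(M/M')$.

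The letter $L$ denotes a full-rank lattice in $\mathbb R^n$, and $d(x)=\operatorname{dist}(x,L)$.

**Definition 3.1 (Shallow network).** A network of width $m$ is a map
$$F(x)=\sum_{j=1}^m g_j(\langle a_j,x\rangle),$$
where $a_j\in\mathbb R^n$ and the $g_j$ are arbitrary functions from $\mathbb R$ to a common Euclidean space.

**Definition 3.2 (Distortion and optimal width).** The map $F$ has distortion at most $D$ on $\mathbb R^n/L$ if, for some $\beta>0$ and all $x,y$,
$$\beta\,d(x-y)/D\le|F(x)-F(y)|\le\beta\,d(x-y).$$
This forces $F$ to be $L$-invariant. Let $\operatorname{width}(n,D)$ be the least $m$ such that every $L$ admits such a network of width $m$.

**Definition 3.3 (Fourier layer).** Frequencies $u_j\in L^*$ and weights $z_j>0$ define $\Phi(x)=(\sqrt{z_j}\,\chi(\langle u_j,x\rangle))_{j\le m}$. Its *energy* is
$$Q(x)=\sum_j z_j|\chi(\langle u_j,x\rangle)-1|^2.$$

This is a network of width $m$, or equivalently $2m$ scalar cosine neurons. We have $|\Phi(x)-\Phi(y)|^2=Q(x-y)$, and $\sqrt Q$ is even, subadditive and $L$-periodic.

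### 3.2 Gaussians on Lattices

Let $\rho_r(S)=\sum_{x\in S}e^{-\pi|x|^2/r^2}$. For $x\in\operatorname{span}M$, let $f_{M,r}(x)=\rho_r(M+x)/\rho_r(M)$. The *dual Gaussian* $\mathcal D_{M,r}$ gives $u\in M^*$ probability proportional to $e^{-\pi r^2|u|^2}$.

**Fact 3.4 (Periodic Gaussians, [Ban93, RS17]).** Let $f=f_{M,r}$ and $u\sim\mathcal D_{M,r}$. Then:

1. $0<f(x)=\mathbb E\chi(\langle u,x\rangle)\le1$.
2. $\mathbb E e^{2\pi\langle ru,z\rangle}\le e^{\pi|z|^2}$ for all $z$.
3. $f(2x)\ge f(x)^4$.

Since $3\pi/4>2$ and $\rho_{2r}(M+x)\le\rho_{2r}(M)$, termwise comparison gives
$$f_{M,r}(x)\le\rho_{2r}(M)\exp\big(-2\operatorname{dist}(x,M)^2/r^2\big).\tag{1}$$

**Lemma 3.5 (Sample covariance, proved in Appendix A).** Let $\xi_i$ be independent random vectors with $\mathbb Ee^{2\pi\langle\xi_i,z\rangle}\le e^{\pi|z|^2}$ for all $z$. Let $b_i\in[0,1]$ and $t>0$, and let $U$ be a subspace of dimension $N$. Except with probability $5^N\exp(\frac14\sum_i b_i-t)$,
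$$\sum_i b_i\langle\xi_i,z\rangle^2\le4t|z|^2\qquad\text{for all }z\in U.$$

### 3.3 Stable Lattices

A lattice is *stable* if it has determinant one and all its sublattices have determinant at least one.

**Fact 3.6 (Canonical filtration and covering radius, [RS24, KL25]).**

1. Every lattice $M$ has a chain of primitive sublattices $0=M^{(0)}\subset\dots\subset M^{(q)}=M$ whose *factors* are $M^{(i)}/M^{(i-1)}=\sigma_iS_i$, with $S_i$ stable and with *scales* $\sigma_1<\dots<\sigma_q$.
2. The dual of a stable lattice is stable.
3. For primitive $M'\subset M$, we have $\rho_r(M)\le\rho_r(M')\rho_r(M/M')$.
4. A stable lattice of rank $j$ has covering radius at most $C_0\sqrt j$, for an absolute $C_0\ge1$.

Item 4 combines the bound of [RS24] in terms of isotropic constants with the theorem of [KL25] that these constants are bounded.

We also use nearest-plane rounding [Bab86] along a chain, starting from its last factor. It rounds any point of the span to a lattice point. The error in the span of each factor is at most the covering radius of that factor.

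**Lemma 3.7 (Gaussian mass, proved in Appendix A).** Every stable lattice $S$ of rank $j$ satisfies $\log\rho_s(S)\le Cj\sqrt s$ for $0<s\le c$.

### 3.4 Tools for the Lower Bound

**Lemma 3.8 (Lattices without dense sublattices, proved in Appendix A).** There is a lattice $L\subset\mathbb R^n$ of determinant one in which every sublattice of rank $j$, for $0<j<n$, has determinant at least $(cn)^{j(n-j)/(2n)}$. For an absolute $c_0\in(0,1]$, it satisfies
$$\lambda_1(L)\ge c_0\sqrt n,\qquad\lambda_1(L^*)\ge c_0\sqrt n.\tag{2}$$

**Fact 3.9 (Macbeath's theorem for translations, [Mac64], [BH99, Theorem I.8.10]).** Let $\Gamma$ be a lattice. Let $O$ be a convex open subset of its span with $O+\Gamma=\operatorname{span}\Gamma$, and put $S=\{g\in\Gamma:O\cap(O+g)\ne\emptyset\}$. Suppose a map $v$ from $S$ to an abelian group satisfies $v(g+g')=v(g)+v(g')$ whenever $g,g',g+g'\in S$. Then $v$ extends to a homomorphism on $\Gamma$.

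## 4 Construction of the Fourier Layer

Section 4.1 splits the lattice into levels and constructs $n$ deterministic frequencies. Section 4.2 covers the inputs that these frequencies miss, and Section 4.3 detects those inputs with random frequencies.

Let $B$ be a power of two exceeding a sufficiently large absolute constant. Put
$$h=\lceil\log(2n)/\log B\rceil,\qquad H=2h+3,$$
so that $B^h\ge2n$. No implied constant depends on $B$.

### 4.1 Basic Building Blocks

**Definition 4.1 (Levels).** For $k\in\mathbb Z$, let $V_k$ be the sum of the spans of the factors of $L$ with scale in $[B^k,B^{k+1})$, and let $n_k=\dim V_k$. Write $P_k$ and $P_{\ge k}$ for the orthogonal projections onto $V_k$ and $V_{\ge k}=\bigoplus_{l\ge k}V_l$. The lattice $M_k=P_{\ge k}L$ has dual $L^*\cap V_{\ge k}$. Set
$$w_k=\sum_l n_lB^{-|k-l|/2},\qquad r_k=B^{k-1},\qquad R_k=B^{k+1}\sqrt{w_k},\qquad s_k=r_k/w_k,$$
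and $f_k(x)=f_{M_k,r_k}(P_{\ge k}x)$. Level $k$ is *active* if $w_k>B^{-3}$.

Directly from the definition,
$$n_l\le B^{|k-l|/2}w_k,\qquad w_k\le n,\qquad w_{k\pm1}\le\sqrt B\,w_k,\qquad\sum_kw_k\le2n.$$
Hence $s_k$ is increasing and $B^{3/4}\le R_{k+1}/R_k\le B^{5/4}$. The number of active levels is at most
$$\sum_k\min(1,B^3w_k)\le\sum_ln_l\sum_k\min(1,B^{3-|k-l|/2})\le14n.$$

**Lemma 4.2 (Geometry of a level, proved in Appendix B).** For every $k$:

1. $\lambda_1(M_k)\ge B^k$ and $\mu(M_k\cap V_k)\le C_0\sqrt{n_k}B^{k+1}$.
2. If $d(x)\ge R_k$, then $\operatorname{dist}(P_{\ge k}x,M_k)^2\ge d(x)^2/2$.
3. For each $z\in V_{\ge k}$, some $u\in M_k^*$ satisfies $|P_l(z-u)|\le C_0\sqrt{n_l}B^{-l}$ for all $l\ge k$.
4. $\log\rho_{2r_k}(M_k)\le w_k/\log B$.

The first $n$ frequencies measure a displacement in the directions where the lattice is much coarser than that displacement.

**Lemma 4.3 (Deterministic frequencies).** Some Fourier layer with $n$ frequencies has energy $Q_{\rm lin}$ satisfying $Q_{\rm lin}(x)\le9\pi^2|x|^2$ for all $x$, and
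$$Q_{\rm lin}(x)\ge4|P_{\ge k}x|^2\qquad\text{whenever }s_k\ge3|x|.$$

*Proof.* Fix an orthonormal basis of each $V_k$. For a basis vector $v\in V_k$, round $v/s_k$ to $u_v\in M_k^*$ by Lemma 4.2(3), and give $u_v$ the weight $s_k^2$. Let $Tx=\sum_k\sum_{v}s_k\langle u_v,x\rangle v$, where the inner sum runs over the basis of $V_k$.

The block $P_k(T-I)P_l$ vanishes for $l<k$. For $l\ge k$, its Frobenius norm is at most
$$C_0s_k\sqrt{n_kn_l}\,B^{-l}\le C_0B^{-1-3(l-k)/4}.$$
Summing over the block diagonals gives $\|T-I\|\le1/2$. Thus $Q_{\rm lin}(x)\le4\pi^2|Tx|^2\le9\pi^2|x|^2$.

If $s_k\ge3|x|$, then $|\langle u_v,x\rangle|\le1/2$ for every basis vector $v\in V_{\ge k}$. We have $|\chi(\theta)-1|\ge4|\theta|$ for $|\theta|\le1/2$, and $P_{\ge k}T=P_{\ge k}TP_{\ge k}$. Therefore $Q_{\rm lin}(x)\ge16|P_{\ge k}Tx|^2\ge4|P_{\ge k}x|^2$. ∎

### 4.2 Covering the Undetected Inputs

A periodic Gaussian can be large at points whose distance from the lattice is much greater than $r$. We call such points *aliases*. The next lemma covers them by a number of balls that depends only on the Gaussian mass.

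**Lemma 4.4 (Few aliases).** Let $W,t\ge1$ and $\rho_{2r}(M)\le e^W$. There is a set $Z$ of $\exp(O(W\log2W))$ points with the following property. If $f_{M,r}(x)\ge e^{-t}$ and $y\in M$ is nearest to $x$, then $\operatorname{dist}(x-y,Z)\le r\sqrt t$.

*Proof.* Rescale so that $r=1$, and replace $x$ by $x-y$. Let $y_i\in M$ be nearest to $2^ix$, with $y_0=0$. Fact 3.4(3) gives $f_{M,1}(2^ix)\ge e^{-4^it}$, so (1) gives
$$|2^ix-y_i|^2\le(W+4^it)/2.$$
Let $I\ge0$ be least with $4^It\ge W$. Then $|x-2^{-I}y_I|\le\sqrt t$, and it suffices to count the possible $y_I$.

If $I=0$, there is only one. Otherwise $4^It<4W$, and for $i<I$,
$$|y_{i+1}-2y_i|\le3\sqrt{5W/2}<5\sqrt W.$$
At most $e^{25\pi W/4}\rho_2(M)\le e^{21W}$ lattice vectors are this short. So $y_I$ takes at most $e^{21WI}$ values, and $I\le\log_4(4W)$. ∎

At level $k$ we may take $W=1+w_k/\log B$. Since $w_k\le n$, this gives
$$\log|Z|=O(1+w_kh).\tag{3}$$

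**Definition 4.5 (Windows and test sets).** Let $U_k=V_k\oplus\dots\oplus V_{k+H-1}$, with dimension $N_k$ and orthogonal projection $\Pi_k$. The *$k$-diameter* of a set is the diameter of its image under $\Pi_k$ in the torus $U_k/(M_k\cap U_k)$. Define
$$\begin{aligned}
X_k&=\{x:\ |x|\le R_{k+1},\ |P_{\ge k+H}x|\le B^{-5}R_k/\sqrt n\},\\
Y_k&=\{x\in X_k:\ f_k(x)<\tfrac12,\text{ and }k+1\text{ is inactive or }f_{k+1}(x)\ge\tfrac12\},\\
\mathcal A_{k,J}&=\{x\in X_k:\ f_k(jx)>1/J\text{ for some integer }1\le j\le J\},\\
\nu_k&=1+N_k+(w_k+w_{k+1})h.
\end{aligned}$$

The sets $X_k$ increase with $k$, and the sets $\mathcal A_{k,J}$ increase with $J$. Since $\sum_kN_k=Hn$,
$$\sum_{k\text{ active}}\nu_k=O(nh).\tag{4}$$
From $R_{k+1}\le B^{k+2}\sqrt n$ and $B^{2h}\ge4n^2$ we also get
$$s_{k+H}\ge3R_{k+1},\qquad\lambda_1(M_{k+H})>2BR_{k+1}.\tag{5}$$

**Lemma 4.6 (Covering numbers).** For every $k$:

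1. For integers $3\le J\le B$, the set $\mathcal A_{k,J}$ is covered by $J^{O(\nu_k)}$ sets of $k$-diameter at most $r_k/J^2$.
2. The set $Y_k$ is covered by $B^{O(\nu_k)}$ sets of $k$-diameter at most $r_k/B^2$.

*Proof.* We use two elementary facts. An $N$-dimensional ball of radius $a$ is covered by $(1+4a/b)^N$ sets of diameter at most $b$. A lattice point nearest to $z$ has length at most $2|z|$.

**Part 1.** Let $x\in\mathcal A_{k,J}$, with multiplier $j$, and let $y\in M_k$ be nearest to $jP_{\ge k}x$. Then $|y|\le2BR_{k+1}$. By (5), $P_{\ge k+H}y=0$, so $y\in M_k\cap U_k$.

Lemma 4.4 with $t=\log J$ places $\Pi_kx$ within $r_k\sqrt{\log J}$ of $(y+\Pi_kz)/j$ for some $z\in Z$. There are $J$ choices of $j$, at most $J^{N_k}$ choices of $y/j$ modulo $M_k\cap U_k$, and $e^{O(\nu_k)}$ choices of $z$ by (3). Each resulting ball splits into $J^{O(N_k)}$ sets of the required diameter.

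**Part 2.** If $k+1$ is inactive, then $R_{k+1}\le B^2r_k$, and $B^{O(N_k)}$ sets suffice.

Otherwise $f_{k+1}(x)\ge1/2$ for $x\in Y_k$. Let $y\in M_{k+1}$ be nearest to $P_{\ge k+1}x$. As before, $P_{\ge k+H}y=0$. By Lemma 4.2(1), there is $y'\in M_k\cap U_k$ with
$$P_{\ge k+1}y'=y,\qquad|P_k(x-y')|\le C_0\sqrt n\,B^{k+1}\le B^{h+3}r_k.$$
Thus the $V_k$-component of $\Pi_kx-y'$ lies in a ball that splits into $B^{O(hn_k)}$ pieces of diameter at most $r_k/(2B^2)$.

By Lemma 4.4 at level $k+1$ with $t=1$, the remaining component lies within $Br_k$ of one of $e^{O(1+w_{k+1}h)}$ points. Each of these balls splits into $B^{O(N_k)}$ pieces of the same small diameter. Multiplying the counts and using $n_k\le w_k$ proves the claim. ∎

### 4.3 The Complete Layer

**Lemma 4.7 (Random frequencies).** There are frequencies $u_{k,1},\dots,u_{k,m_k}\in M_k^*$ for the active levels, $O(nh)$ in total, such that
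$$q_k(x)=\frac1{m_k}\sum_{i=1}^{m_k}|\chi(\langle u_{k,i},x\rangle)-1|^2,\qquad Q=Q_{\rm lin}+\sum_{k\text{ active}}\frac{R_k^2}{B^4n}\,q_k$$
satisfy $Q(x)\le B|x|^2$ everywhere, and $q_k\ge1/(4B^2)$ on $Y_k$ for each active $k$.

*Proof.* Put $m_k=\lceil C_1\nu_k\rceil$ for a large absolute $C_1$. By (4), the total is $O(nh)$. Draw all $u_{k,i}\sim\mathcal D_{M_k,r_k}$ independently.

**Step 1: Cells.** Fix an active $k$ and let $J_0=2^{10}$. Split $Y_k$ into the following strata, each with a parameter $J$:

- $Y_k\cap\mathcal A_{k,J_0}$, with $J=J_0$;
- $Y_k\cap(\mathcal A_{k,2J}\setminus\mathcal A_{k,J})$, for each power of two $J_0\le J<B$;
- $Y_k\setminus\mathcal A_{k,B}$, with $J=B$.

By Lemma 4.6, each stratum has a partition into $J^{O(\nu_k)}$ cells of $k$-diameter at most $r_k/J^2$. Fix one representative in each nonempty cell. These choices do not depend on the samples.

**Step 2: Representatives.** A representative $x$ in the first stratum has $\mathbb Eq_k(x)=2(1-f_k(x))>1$. By Hoeffding's inequality, $q_k(x)\ge1/2$ except with probability $e^{-m_k/32}$.

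Any other representative $x$ lies outside $\mathcal A_{k,J}$ for its parameter $J$. For $\theta=\langle u_{k,i},x\rangle$, Fact 3.4(1) gives
$$\mathbb E\Big|\frac1J\sum_{j=0}^{J-1}\chi(j\theta)\Big|^2=\frac1{J^2}\sum_{j,j'=0}^{J-1}f_k((j-j')x)\le\frac2J.$$
If $|\chi(\theta)-1|\le1/J$, the average on the left has modulus at least $1/2$. This event therefore has probability at most $8/J$. It occurs for at least half of the samples with probability at most
$$2^{m_k}(8/J)^{m_k/2}\le J^{-m_k/4}.$$
Otherwise $q_k(x)\ge1/(2J^2)$.

**Step 3: Lipschitz bounds.** Apply Lemma 3.5 on $U_k$ with $\xi_i=r_ku_{k,i}$, $b_i=1$ and $t=m_k$. Except with probability $5^{N_k}e^{-3m_k/4}$,
$$\sqrt{q_k(z)}\le4\pi|z|/r_k\qquad(z\in U_k).\tag{6}$$
Call level $k$ *good* if (6) holds and every representative satisfies $q_k\ge1/(2J^2)$. The probability that it is not good is at most
$$J_0^{O(\nu_k)}e^{-m_k/32}+\sum_JJ^{O(\nu_k)-m_k/4}+5^{N_k}e^{-3m_k/4}\le\frac12,$$
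once $C_1$ is large. By independence, all active levels are good with probability at least $2^{-14n}$.

Next apply Lemma 3.5 on $\mathbb R^n$ to all the vectors $r_ku_{k,i}$, with weights $w_k/m_k\le1$ and $t=16n$. These weights sum to at most $2n$, so the failure probability is at most $5^ne^{-31n/2}<2^{-14n}$. We can therefore fix samples for which this bound holds and all active levels are good. Since $R_k^2/B^4=w_kr_k^2$,
$$Q(x)\le(9+256)\pi^2|x|^2\le B|x|^2.\tag{7}$$

**Step 4: From representatives to cells.** Let $x\in Y_k$, and let $x'$ represent its cell. The function $q_k$ is invariant under $M_k$ and under $V_{\ge k}^\perp$. Modulo these, $x-x'=z+z'$, where
$$z\in U_k,\qquad|z|\le r_k/J^2,\qquad z'=P_{\ge k+H}(x-x'),\qquad|z'|\le2B^{-5}R_k/\sqrt n.$$
By (6), $\sqrt{q_k(z)}\le4\pi/J^2$. By (7), $\sqrt{q_k(z')}\le B^{5/2}\sqrt n\,|z'|/R_k\le B^{-2}$. Subadditivity and $J_0\le J\le B$ now give
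$$\sqrt{q_k(x)}\ge\frac1{\sqrt2J}-\frac{4\pi+1}{J^2}\ge\frac1{2B}.\qquad∎$$

## 5 Structure of Narrow Invariant Networks

In this section $L$ satisfies (2), $K\ge2$, and some network $F$ of width $m$ has distortion at most $K\sqrt n$ on $\mathbb R^n/L$. Section 5.1 extracts linear maps from $F$, and Section 5.2 uses them to find dense sublattices.

### 5.1 A Linear Encoder and Decoder

We first remove the activations by the standard device of averaging over translations, as in [HLVZ22].

**Lemma 5.1 (Encoder).** There are an integer $p$ with $n\le p\le m$, a lattice $\Gamma=\bigoplus_{j\le p}\beta_j\mathbb Z$ with all $\beta_j\ge1$ and $\det\Gamma\le C^p$, and a linear map $A:\mathbb R^n\to\mathbb R^p$ such that $AL\subset\Gamma$ and
$$d(x)\le\kappa\operatorname{dist}(Ax,\Gamma),\qquad|x|\le\kappa|Ax|,\qquad\text{where }\kappa=K\sqrt{n/p}.\tag{8}$$

*Proof.* Normalize $\beta=1$ in Definition 3.2. Then $F$ is continuous and periodic, with Fourier coefficients $\widehat F(u)$ for $u\in L^*$.

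Suppose $u$ lies on none of the lines $\mathbb Ra_j$. Choose $t_j\perp a_j$ with $\langle u,t_j\rangle=1/2$. The operator $G\mapsto G(\cdot+t_j)-G$ kills the $j$-th summand of $F$. The product of these commuting operators kills $F$ and multiplies $\widehat F(u)$ by $(-2)^m$. Hence $\widehat F(u)=0$.

All frequencies of $F$ are therefore integer multiples of pairwise nonparallel primitive vectors $u_1,\dots,u_p\in L^*$, with $1\le p\le m$. Averaging $|F(t+x)-F(t)|^2$ over the torus gives
$$\frac{d(x)^2}{K^2n}\le\sum_u|\widehat F(u)|^2|\chi(\langle u,x\rangle)-1|^2\le|x|^2.$$
Put $\alpha_j=4\pi^2\sum_{l\in\mathbb Z}l^2|\widehat F(lu_j)|^2$. Let $x\to0$ along each coordinate axis in the upper bound. Fatou's lemma gives $\sum_j\alpha_j|u_j|^2\le n$, so $\sum_j\alpha_j\le c_0^{-2}$ by (2). Since $|\chi(l\theta)-1|\le2\pi|l|\,\|\theta\|$, the lower bound gives
$$d(x)^2\le K^2n\sum_j\alpha_j\|\langle u_j,x\rangle\|^2.$$

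Set $\beta_j=\sqrt{1+p\alpha_j}$ and $Ax=(\beta_j\langle u_j,x\rangle)_j$. Then $AL\subset\Gamma$, and the first inequality of (8) follows. The second follows by applying it to small $x$. In particular $A$ is injective, so $p\ge n$. The AM–GM inequality gives $\det\Gamma\le(1+c_0^{-2})^{p/2}$. ∎

By (8), a point of $\Gamma$ near the range of $A$ decodes to a point near $L$. On a sublattice of small determinant, this approximate decoding can be made exact and linear.

**Lemma 5.2 (Decoder).** There are a sublattice $\Gamma'\subset\Gamma$ with $\det\Gamma'\le(CK)^p$ and a linear map $\Psi:\operatorname{span}\Gamma'\to\mathbb R^n$ with $\Psi\Gamma'=L$ and $\|\Psi\|\le5K$.

*Proof.* Let $E=A\mathbb R^n$. By (8), $\Gamma\cap E=AL$. Put $\tau=c_0/(12C_0K)$ and $\delta=C_0\tau\sqrt p$, so that $12\kappa\delta\le\lambda_1(L)$.

**Part 1: The sublattice.** In the canonical filtration of $\Gamma/AL$, take the term made of the factors of scale at most $\tau$. Let $\Gamma'\supset AL$ be its preimage in $\Gamma$. The other factors have scale above $\tau$, so
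$$\det\Gamma'\le\tau^{-p}\det\Gamma\le(CK)^p.$$
By Fact 3.6(4) and rounding, each point of $\operatorname{span}\Gamma'$ lies within $\delta$ of $\Gamma'+E$.

**Part 2: The map.** Let $G=A^{-1}P_E$, where $P_E$ is the orthogonal projection onto $E$. Then $\|G\|\le\kappa$. Let $S=\{g\in\Gamma':\operatorname{dist}(g,E)<4\delta\}$. For $g\in S$, (8) gives $d(Gg)<4\kappa\delta$. Let $v(g)\in L$ be nearest to $Gg$.

If $g,g',g+g'\in S$, then $v(g)+v(g')-v(g+g')$ is a vector of $L$ shorter than $12\kappa\delta$, so it is zero. Apply Fact 3.9 with $O=\{z\in\operatorname{span}\Gamma':\operatorname{dist}(z,E)<2\delta\}$. It extends $v$ to a homomorphism $\Gamma'\to L$, whose linear extension we call $\Psi$. For $y\in L$ we have $\Psi Ay=y$, so $\Psi\Gamma'=L$.

**Part 3: The norm.** Let $0\ne g\in\Gamma'$ and $N=\lceil|g|/\delta\rceil$. Choose $g_i\in\Gamma'$ with $\operatorname{dist}(ig/N-g_i,E)\le\delta$, where $g_0=0$ and $g_N=g$. Each increment $g_{i+1}-g_i$ lies within $3\delta$ of $E$, hence in $S$. Summing over the increments,
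$$|(\Psi-G)g|\le4\kappa\delta N\le4\kappa(|g|+\delta).$$
Applying this to large multiples of $g$ removes the term $\delta$. Rational multiples of lattice vectors are dense in the span, so $\|\Psi-G\|\le4\kappa$. Thus $\|\Psi\|\le5\kappa\le5K$. ∎

### 5.2 Dense Sublattices

**Lemma 5.3 (Small width forces small determinants).** For every $1\le j\le n$, the lattice $L$ has a sublattice of rank $j$ and determinant at most $(CK)^{2m}$.

*Proof.* Every sublattice of $\Gamma$ has determinant at least one. Indeed, this holds in $\mathbb Z^p$ because Gram determinants are integers, and multiplication by $\operatorname{diag}(\beta_1,\dots,\beta_p)$ does not decrease lengths.

If a linear map $T$ sends a lattice $\Lambda$ onto a lattice of rank $i$, then factoring through $\Lambda/(\Lambda\cap\ker T)$ gives
$$\det(\Lambda\cap\ker T)\cdot\det(T\Lambda)\le\|T\|^i\det\Lambda.\tag{9}$$

Let $\Gamma_t=\Gamma'\cap(\mathbb R^t\times\{0\})$ for $0\le t\le p$. Apply (9) to $\Gamma'$ and the projection onto the last $p-t$ coordinates. Its image is a sublattice of $\Gamma$, so $\det\Gamma_t\le\det\Gamma'$.

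As $t$ increases, the rank of $\Psi\Gamma_t\subset L$ rises from $0$ to $n$ in steps of at most one. Choose $t$ for which it equals $j$. Apply (9) to $\Gamma_t$ and $\Psi$. The kernel lattice lies in $\Gamma$, so
$$\det(\Psi\Gamma_t)\le(5K)^j\det\Gamma_t\le(5K)^j(CK)^p.$$
The claim follows from $j\le p\le m$. ∎

## 6 Main Results

We now assemble the two bounds, starting with the construction.

**Theorem 6.1 (Upper bound).** There is an absolute $K_0\ge2$ such that, for every $K\ge K_0$ and every lattice $L\subset\mathbb R^n$ of full rank, some Fourier layer with $O(n+n\log n/\log K)$ frequencies has distortion at most $K\sqrt n$ on $\mathbb R^n/L$.

*Proof.* Let $B$ be the largest power of two with $B^7\le K$, and take the layer of Lemma 4.7. It has $O(nh)=O(n+n\log n/\log K)$ frequencies. It suffices to prove
$$B^{-13}d(x)^2/n\le Q(x)\le B\,d(x)^2.$$
By periodicity we may assume $|x|=d(x)>0$. The upper bound is then (7). Choose $k$ with $R_k\le|x|<R_{k+1}$. Since $R_k^2\ge B^{-5/2}|x|^2$, it remains to show $Q(x)\ge B^{-10}R_k^2/n$.

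**Case 1: $k$ is inactive.** Then $s_k\ge B^{k+2}$ and $R_{k+1}\le B^{k+3/4}$, so $s_k\ge3|x|$. Lemmas 4.3 and 4.2(2) give $Q(x)\ge4|P_{\ge k}x|^2\ge2|x|^2$.

**Case 2: $k$ is active and $x\notin X_k$.** By (5) and Lemma 4.3,
$$Q(x)\ge4|P_{\ge k+H}x|^2\ge4B^{-10}R_k^2/n.$$

**Case 3: $k$ is active and $x\in X_k$.** By (1) and Lemma 4.2(2, 4),
$$f_k(x)\le\exp(w_k-R_k^2/r_k^2)=\exp(-(B^4-1)w_k)<1/2.$$
Let $k'\ge k$ be the largest active level with $f_{k'}(x)<1/2$. Then $x\in X_{k'}$, and maximality gives $x\in Y_{k'}$. By Lemma 4.7,
$$Q(x)\ge\frac{R_{k'}^2}{4B^6n}\ge\frac{R_k^2}{B^{10}n}.\qquad∎$$

No choice of activation functions improves on this construction by more than a constant factor.

**Theorem 6.2 (Lower bound).** For every $n\ge2$ there is a lattice $L\subset\mathbb R^n$ such that, for all $K\ge2$, every shallow network with distortion at most $K\sqrt n$ on $\mathbb R^n/L$ has width $\Omega(n+n\log n/\log K)$.

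*Proof.* Take $L$ from Lemma 3.8, and let the network have width $m$. Lemma 5.1 gives $m\ge n$, which settles bounded $n$. For large $n$, let $j=\lfloor n/2\rfloor$, so that $j(n-j)/(2n)\ge n/9$. Lemmas 3.8 and 5.3 give
$$(cn)^{n/9}\le(CK)^{2m}.$$
Taking logarithms gives $m=\Omega(n\log n/\log K)$. ∎

**Corollary 6.3 (The width–distortion tradeoff).** Uniformly over $n\ge2$ and $K\ge K_0$,
$$\operatorname{width}(n,K\sqrt n)=\Theta\Big(n+\frac{n\log n}{\log K}\Big).$$

## 7 Conclusion

We determined the worst-case width of a shallow lattice-invariant network at every distortion above a constant multiple of $\sqrt n$. Linear width achieves distortion $n^{1/2+\epsilon}$ for every fixed $\epsilon>0$. Reaching $O(\sqrt n)$ costs a further factor of order $\log n$, and Fourier features are optimal throughout.

The upper bound is an existence statement and gives no polynomial-time procedure for finding the frequencies. The lower bound concerns one hidden layer and exact invariance. Our results do not decide whether exactly $n$ frequencies can always achieve polynomial distortion.

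# Appendix

**Roadmap.** Appendix A proves the lemmas stated in Section 3. Appendix B proves Lemma 4.2.

## A Missing Proofs in Section 3

*Proof of Lemma 3.5.* Let $z$ be a unit vector and $g$ an independent standard Gaussian. For $b\in[0,1]$,
$$\mathbb Ee^{b\langle\xi_i,z\rangle^2}=\mathbb Ee^{\sqrt{2b}\,g\langle\xi_i,z\rangle}\le\mathbb Ee^{bg^2/(2\pi)}=(1-b/\pi)^{-1/2}\le e^{b/4}.$$
So $\sum_ib_i\langle\xi_i,z\rangle^2>t$ has probability at most $\exp(\frac14\sum_ib_i-t)$. Take a union bound over a $1/2$-net of the unit sphere of $U$ with at most $5^N$ points. The maximum of a seminorm on the sphere is at most twice its maximum on the net. ∎

For Lemma 3.7, let $\operatorname{Vor}(S)$ be the Voronoi cell of $S$, and let $\gamma_s$ be the measure with density $s^{-j}e^{-\pi|x|^2/s^2}$ on $\mathbb R^j$. We use two published results.

**Fact A.1 (Extremal Voronoi cells, [RS24]).** For every $s>0$:

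1. The stable lattices form a compact subset of the determinant-one lattices in $\mathbb R^j$. A lattice $S$ on its boundary has a primitive sublattice $0\ne S'\ne S$ with $S'$ and $S/S'$ both stable.
2. $\rho_s(S)\,\gamma_s(\operatorname{Vor}(S))\le1$.
3. If $S$ locally minimizes $\gamma_s(\operatorname{Vor}(S))$ among determinant-one lattices, then $\gamma_s(\operatorname{Vor}(S))\ge\gamma_s(T\operatorname{Vor}(S))$ for all $T\in\mathrm{SL}_j(\mathbb R)$.

In item 3, the gradient formula of [RS24] puts the cell in isotropic Gaussian position, which maximizes Gaussian measure by [Bob11].

**Fact A.2 (Regular ellipsoids, [Pis89]).** Let $N(\mathcal K,\mathcal E)$ be the least number of translates of $\mathcal E$ that cover $\mathcal K$. There is an absolute $C_2\ge1$ such that every origin-symmetric convex body $\mathcal K\subset\mathbb R^j$ has a centered ellipsoid $\mathcal E$ with
$$\max\{N(\mathcal K,t\mathcal E),N(\mathcal E,t\mathcal K)\}\le e^{C_2j/t}\qquad\text{for all }t\ge C_2.$$

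*Proof of Lemma 3.7.* By Fact A.1(2), it suffices to prove $\gamma_s(\operatorname{Vor}(S))\ge e^{-Cj\sqrt s}$. We induct on $j$, taking $S$ to minimize the left side among stable lattices.

**Case 1: $S$ is on the boundary.** With $S'$ as in Fact A.1(1), the set $\operatorname{Vor}(S')\times\operatorname{Vor}(S/S')$ is a fundamental domain of $S$. The Voronoi cell has the largest Gaussian measure among fundamental domains. The bound follows by induction, with the same constant.

**Case 2: $S$ is interior.** This includes $j=1$. Apply Fact A.2 to $\mathcal K=\operatorname{Vor}(S)$, and choose $T\in\mathrm{SL}_j(\mathbb R)$ so that $T\mathcal E$ is a ball. Since $1=\operatorname{vol}\mathcal K\le(eC_2)^j\operatorname{vol}\mathcal E$, its radius is at least $c_1\sqrt j$ for an absolute $c_1>0$.

For small $s$, we have $t=c_1/\sqrt s\ge C_2$. The centered ball of radius $\sqrt{js}$ is then covered by at most $e^{C_2j/t}$ translates of $T\mathcal K$. By Markov's inequality, this ball has $\gamma_s$-measure at least $1-s$. By Anderson's inequality, no translate of $T\mathcal K$ has larger measure than $T\mathcal K$. Fact A.1(3) therefore gives
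$$\gamma_s(\mathcal K)\ge\gamma_s(T\mathcal K)\ge(1-s)e^{-C_2j\sqrt s/c_1}\ge e^{-Cj\sqrt s}.\qquad∎$$

*Proof of Lemma 3.8.* Let $L$ be a Haar-random lattice of determinant one. Write $q=n-j$, and let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$. By the mean value formula of [Thu98] (see also [SW14]), the expected number of primitive rank-$j$ sublattices with determinant at most $\Delta$ is
$$\frac{\Delta^n}{n}\binom nj\prod_{i=1}^j\frac{\omega_{q+i}}{\omega_i}\cdot\frac{\prod_{i=2}^j\zeta(i)}{\prod_{i=q+1}^n\zeta(i)}.$$
The last ratio is below $3$. Stirling's formula gives $\omega_{q+i}/\omega_i\le(C/(q+i))^{q/2}$ and $\prod_{i\le j}(q+i)\ge(n/e)^j$.

For $\Delta=(cn)^{jq/(2n)}$, the expectation is therefore at most $3\cdot2^n(Cc)^{jq/2}/n$. Since $jq\ge n/2$, this is below $1/n$ when $c$ is small. A union bound over $0<j<n$ gives the required lattice, because passing to a non-primitive sublattice only increases the determinant.

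The case $j=1$ bounds $\lambda_1(L)$. The case $j=n-1$ bounds $\lambda_1(L^*)$, since $\det(L\cap u^\perp)=|u|$ for primitive $u\in L^*$. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 4.2.*

**Part 1.** A nonzero vector of $M_k$ projects to a nonzero vector of some factor $\sigma_iS_i$ with $\sigma_i\ge B^k$. Stability gives $\lambda_1(S_i)\ge1$, so $\lambda_1(M_k)\ge B^k$. The lattice $M_k\cap V_k$ has exactly the factors of level $k$. Fact 3.6(4) and rounding bound its covering radius.

**Part 2.** Lift a point of $M_k$ nearest to $P_{\ge k}x$ to $L$, and round through the lower levels. This gives
$$d(x)^2-\operatorname{dist}(P_{\ge k}x,M_k)^2\le C_0^2\sum_{l<k}n_lB^{2l+2}\le C_0^2B^{2k+1/2}w_k\le R_k^2/2.$$

**Part 3.** Intersect $M_k^*$ with the orthogonal complements of the terms of the canonical filtration of $L$. The resulting chain has factors $\sigma_i^{-1}S_i^*$, in the same subspaces and in reverse order. Each $S_i^*$ is stable, and $\sigma_i^{-1}\le B^{-l}$ at level $l$. Rounding proves the claim.

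**Part 4.** Every factor of $M_k$ has $2r_k/\sigma_i\le2/B$. Fact 3.6(3) and Lemma 3.7 give
$$\log\rho_{2r_k}(M_k)\le C\sum_{l\ge k}n_l\big(2B^{k-1-l}\big)^{1/2}\le C\sqrt{2/B}\;w_k\le w_k/\log B.\qquad∎$$

## References

- [AR05] D. Aharonov, O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.
- [ART20] I. Agarwal, O. Regev, Y. Tang. Nearly optimal embeddings of flat tori. arXiv:2005.00098.
- [Bab86] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- [Ban93] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- [BDM+25] B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
- [BH99] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- [Bob11] S. Bobkov. On Milman's ellipsoids and M-position of convex bodies. *Contemp. Math.*, 2011.
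- [CIM24] J. Cahill, J. Iverson, D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.
- [DG25] N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.
- [HLVZ22] A. Heimendahl, M. Lücke, F. Vallentin, M. Zimmermann. Least distortion Euclidean embeddings of flat tori. Preprint, 2022.
- [HR13] I. Haviv, O. Regev. The Euclidean distortion of flat tori. *J. Topol. Anal.*, 2013.
- [JHL+23] R. Jiao et al. Crystal structure prediction by joint equivariant diffusion. *NeurIPS*, 2023.
- [KL25] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- [KN06] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- [LRR26] B. Letwin, V. Reis, T. Rothvoss. Strongly log-concave measures and lattices. arXiv:2610.29238.
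- [Mac64] A. M. Macbeath. Groups of homeomorphisms of a simply connected space. *Ann. of Math.*, 1964.
- [MQ22] D. Mixon, Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. Preprint, 2022.
- [Pis89] G. Pisier. A new approach to several results of V. Milman. *J. Reine Angew. Math.*, 1989.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- [RS17] O. Regev, N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 2017.
- [RS24] O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 2024.
- [RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- [Sey93] M. Seysen. Simultaneous reduction of a lattice basis and its reciprocal basis. *Combinatorica*, 1993.
- [SHL+26] J. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
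- [SW14] U. Shapira, B. Weiss. A volume estimate for the set of stable lattices. *C. R. Math.*, 2014.
- [Thu98] J. Thunder. Higher-dimensional analogs of Hermite's constant. *Michigan Math. J.*, 1998.
- [TSM+20] M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*, 2020.
- [Tso26] E. Tsoukanis. Distortion of random max filters over reflection groups. arXiv:2611.00305.
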